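# Evaluating Probabilistic Similarity Between Gauss Mixtures by Table Look-Up

Claude

*Autonomous unpublished manuscript*

Abstract—**Histograms are easy to compare and to index because they share their bins. Gauss mixtures (GMs) are better models in high dimensions, but they have no common bins, and their Kullback–Leibler (KL) divergence is normally approximated one pair at a time. We show that this tradeoff disappears at polynomial cost. 1) Every GM can be compiled, independently of all others, into a table of points and exact density values whose number of entries does not depend on the dimension. With high probability, a suitably drawn sample from any query GM either is a point of the table or has a negligible likelihood ratio. The clipped KL divergence then follows, to any accuracy, from a number of look-ups that depends on neither the dimension nor the number of components. 2) A database of GMs can be searched in sublinear time, with the exponents of a standard method for histograms. Covariances may be full and unequal, and no separation between components is assumed.**

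Index Terms—**Gauss mixture (GM), Kullback–Leibler (KL) divergence, list decoding, nearest neighbor search, Poisson process, probabilistic retrieval, vector quantizer.**

## I. Introduction

A probabilistic retrieval system describes each database class by a density and ranks the classes by the likelihood that they give to the query. For large queries, this is ranking by KL divergence. If all densities are histograms on one partition, a likelihood is obtained by reading a bin, and hashing avoids a scan of the database. Histograms, however, need exponentially many bins in high dimensions.

Vasconcelos [20] asked whether GMs, which do not have this defect, could be compared as cheaply. He identified the obstacle: each mixture partitions the feature space in its own way. His asymptotic likelihood approximation (ALA) matches each query component to one database component, and is justified when the components barely overlap. The ALA and its successors have no parameter that drives their error to zero. Monte Carlo integration has one, but it evaluates every component of every class at every sample.

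We show that GMs can be given common bins after all. We construct a single random quantizer of the whole space, which any Gaussian can use in two ways. It can select one codeword, distributed essentially as a sample from it. It can also list the codewords that overlapping Gaussians are likely to select. Both operations take time polynomial in the dimension, the inverse overlap, and the inverse error probability.

Two results follow. First, each mixture is replaced by a *likelihood table*, from which queries unknown at indexing time read exact likelihoods. Second, the tables yield an index. For a database of $M$ mixtures and any fixed $\delta>0$, all classes within a fixed KL divergence of the query are found in time $M^\delta$ per nearby class, times a polynomial in the size of one mixture.

These are results on computational complexity. The polynomials have large degree, and we report no experiments.

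Section II sets the notation and reviews earlier work. Section III constructs the quantizer, Section IV derives the tables, and Section V builds the index. Section VI concludes. Proofs are collected in the appendices.

## II. Probabilistic Retrieval With Gauss Mixtures

All mixtures are densities on $\mathbb R^n$ with at most $C$ Gaussian components. Means and weights are arbitrary. After a common change of scale, every component covariance satisfies $I\preceq\Sigma\preceq\kappa I$. Our bounds depend on $\kappa$ only through
$$\Phi=\exp\{(\log\log 16\kappa)^4\}.$$
This factor is $n^{o(1)}$ even when $\kappa$ is quasi-polynomial in $n$. Logarithms are natural, and $\phi$ is the standard normal density on $\mathbb R$.

For a query density $P$ and a database density $Q$, let
$$\mathrm{KL}(P\|Q)=\int P\log\frac PQ,\qquad D_\alpha(P\|Q)=\frac{-1}{1-\alpha}\log\int P^\alpha Q^{1-\alpha},$$
$$\mathrm{HI}_\beta(P,Q)=\int\min(P,\beta Q).$$
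The Rényi divergence $D_\alpha$ increases to KL as $\alpha\uparrow1$. The quantity $\mathrm{HI}_1$ is the continuous histogram intersection, equal to twice the Bayes error between equally likely $P$ and $Q$.

### A. Similarity Between Mixtures

Component-matching and variational approximations of the KL divergence appear in [10], [11], [20], and related entropy approximations are analyzed in [9], [13]. Total variation between mixtures of product distributions can now be approximated to relative error in polynomial time [4]. The divergence computations among these need both models at once, and must be repeated for each class.

Short summaries that are computed separately for each input are known for explicit histograms [1] and for Gaussian kernel distances [19]. They do not provide likelihood ratios between high-dimensional mixtures.

### B. Coordinated Sampling

Without a limit on computation, likelihood tables follow from known results [5], [15], [16]. Share a unit-rate Poisson process of points $(x,y)\in\mathbb R^n\times\mathbb R_+$. The query selects the point that minimizes $y/P(x)$, and the class stores all points with $y\le\epsilon^{-1}\log(1/\epsilon)\,Q(x)$. This is a continuous form of weighted MinHash; see [7] for that literature. The direct implementation searches an unstructured codebook, which takes time exponential in $n$.

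Nor is it enough to coordinate nearly identical components. Take two uniform mixtures of $C$ unit-covariance Gaussians, whose $2C$ means are orthogonal and have squared norm $\frac12\log C$. Each mixture has $\chi^2$ divergence below $C^{-1/2}$ from $N(0,I)$, so the two are almost equal. Yet any two distinct components have Bhattacharyya coefficient $C^{-1/8}$. A useful scheme must therefore succeed with high probability at polynomially small overlap. To our knowledge, no polynomial-time scheme with this property has been published.

### C. Computational Model

We count real arithmetic operations, including elementary functions and rounding, and we assume that matrix square roots take polynomial time. A *seed* is a table of independent uniform variables indexed by finite strings. An entry is generated on first use and then stored. Probabilities refer to the seed and to private coins, for arbitrary fixed inputs.

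## III. A Common Quantizer for Gaussians

Fix an accuracy $\eta\in(0,1/2)$ and a sufficiently large absolute constant $K$. Let $S\ge2$ be the least power of two with $2^{S-1}\ge\kappa$, and put
$$D=1+\log_2S,\qquad L=\max\{K,\log S,\log(13/\eta)\},\qquad H=2L+2\log n.$$
We assume that $n$ is a power of two and that $n\ge H^4$. This is arranged by appending independent $N(0,1)$ coordinates, which change no likelihood ratio and are discarded from the output.

### A. Reduction to Spherical Stages

Let $X\sim g=N(\mu,\Sigma)$. As in diffusion models [12], we reveal $X$ through decreasing amounts of noise. Set $Y_S=X$ and
$$Y_{s-1}=Y_s+2^{(S-s)/2}N_s,\qquad s=S,\dots,2,$$
where the $N_s$ are independent standard Gaussian vectors. Then $Y_s$ has covariance $\Sigma_s=\Sigma+(2^{S-s}-1)I$. For $s\ge2$, its covariance given $Y_1,\dots,Y_{s-1}$ is $(\Sigma_s^{-1}+2^{s-S}I)^{-1}$.

Rescale by $U_1=2^{1-S/2}Y_1$ and $U_s=2^{1-(S-s)/2}Y_s$ for $s\ge2$. Then $X=U_S/2$ and, given the past,
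$$U_s\sim N(\nu_s,\Gamma_s),\qquad 2I\preceq\Gamma_s\preceq4I.$$
Here $\Gamma_s$ and $\nu_1$ are deterministic, and $\nu_s$ is affine in $U_{s-1}$ for $s\ge2$.

We next move the nonspherical part of $\Gamma_s$ into the mean, a device also used in lattice sampling [18]. With independent standard Gaussian vectors $\xi_s$, the same chain is generated by
$$U_s\sim N(m_s,I),\qquad m_s=\nu_s+(\Gamma_s-I)^{1/2}\xi_s.\tag{1}$$
A prime will denote a quantity computed from a second Gaussian $g'$, using the same $U$ and $\xi$.

*Lemma 1:* If the chain is generated from $g$, then
$$\Pr\Big[g'(X)\ge e^{-L}g(X),\ \sum_s\|m_s-m'_s\|^2>500L\Big]\le2e^{-L}.$$

*Proof:* Appendix I.

### B. The Codebook

The log-density of a Gaussian sample fluctuates on the scale $\sqrt n$, whereas a list of polynomial length covers a range of only $O(\log n)$. We absorb the fluctuations into auxiliary coordinates, called marks. A mark is a noisy record of the log-weight of a block of coordinates.

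The construction draws on three earlier ideas: trees of noisy partial sums [8], merging of weighted samples along a tree [17], and list decoding of random product codes [3].

The seed supplies the $\xi_s$ and a uniformly random orthogonal matrix $O$. Consider a complete binary tree whose $nS$ leaves stand, from left to right, for the coordinates of $OU_1,\dots,OU_S$. A node is *upper* if it has at least $n$ leaves, and *lower* otherwise. The $2S-1$ upper nodes occupy $D$ levels, and those with exactly $n$ leaves are the *stage roots*. Set
$$(W_v,b_v)=\begin{cases}(K\sqrt H,\ \sqrt{2H}),&v\text{ lower},\\(K\sqrt{LD},\ \sqrt{6D}),&v\text{ upper},\end{cases}\qquad c_v=W_vb_v+b_v^2.$$

A *record* assigns a real number $z_v$ to each node. Its leaf values determine $U_1,\dots,U_S$, and hence a point $X=U_S/2$. Its other values are the marks.

Given $g$, we define a residual $\zeta_v$ and a log-weight $a_v$ at each node. At leaf $i$ of stage $s$,
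$$\zeta_v=z_v-(Om_s)_i,\qquad e^{a_v}=\frac{\phi(\zeta_v)}{2n}.\tag{2}$$
At any other node, let $a_v^-$ be the sum of the log-weights of its two children, and set
$$\zeta_v=\frac{a_v^--z_v+c_v}{W_v},\qquad e^{a_v}=e^{a_v^--z_v}\,\frac{\phi(\zeta_v)}{W_v}.\tag{3}$$
It follows that
$$a_v=W_v\zeta_v-c_v-\zeta_v^2/2-\log(\sqrt{2\pi}\,W_v).\tag{4}$$
The log-weight of a block thus depends on a single residual, however large the block is.

List the upper nodes in post-order as $v_1,\dots,v_{2S-1}$. The $k$th *prefix* of a record is its restriction to $v_1,\dots,v_k$ and their descendants. It consists of at most $D$ maximal complete subtrees. Let $A_k$ be the sum of the log-weights of their roots, with $A_0=0$.

Let $\mathsf P$ be the law of $(O,\xi,\text{record})$ under which all residuals are independent standard normals, independent of $(O,\xi)$. The record is obtained by solving (2) and (3) for $z_v$ in post-order. Under $\mathsf P$, the chain obeys (1), and $(U,\xi)$ is independent of $O$.

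Let $\iota$ be the product measure with a factor $2n\,dz$ at each leaf and a factor $e^z dz$ at every other node. By (2) and (3), $e^{A_k}$ is the density of the $k$th prefix with respect to $\iota$, given $(O,\xi)$. Likewise, $e^{a_v}$ is the density of the subtree of $v$, given also the preceding stages. Hence
$$\int e^{A_k}\,d\iota=1,\qquad\int e^{a_v}\,d\iota=1.\tag{5}$$

The *codebook* is a countable random set of records that does not depend on $g$. It is grown from the empty prefix. Each prefix of length $k-1$ is extended with its own independent randomness, as follows.

1) Suppose $v_k$ is a stage root. Give each of its leaves a Poisson process of rate $2n$ on $\mathbb R$. Then work up to $v_k$. At each node, give every pair formed by a left and a right subtree record an independent Poisson process of marks with intensity $e^zdz$. A pair together with one of its marks is a subtree record at that node. The subtree records at $v_k$ are the extensions.

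2) Otherwise, the extensions are the points of one Poisson process of marks with intensity $e^zdz$.

By repeated use of Campbell's formula, the prefixes of each length have mean measure $\iota$. So do the subtree records in step 1.

*Definition 1:* A record is *admissible* for $g$ if
$$a_v\ge-\Lambda_0\ \text{ at all lower nodes},\qquad A_k\ge-\Lambda_1\ \text{ for all }k,$$
where $\Lambda_0=K^2H$ and $\Lambda_1=K^2(L+D^4)$. It is *regular* for $g$ if $|\zeta_v|\le b_v$ at every node.

By (2) and (4), a regular record has $-6KD\sqrt L\le a_v\le0$ at upper nodes, and
$$-4KH\le a_v\le-\log2n\ \ (v\text{ lower}),\qquad-3K(L+D^4)\le A_k\le0.\tag{6}$$
In particular, it is admissible.

*Lemma 2:* The expected number of codebook records admissible for $g$ is at most $e^{\Lambda_1}$. They can all be found in expected time $(nS)^{O(1)}e^{\Lambda_1+2\Lambda_0}$.

*Proof:* Appendix II.

### C. Encoding and List Decoding

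Take $R=\lceil32Se^{2L}\rceil$ independent codebooks, with the same $O$ and $\xi$. The *list* $\mathcal L(g)$ consists of the points of all records admissible for $g$.

The *encoder* picks one of the regular records, with probability proportional to its weight $e^{A_{2S-1}}$, and outputs its point $X_g$. If there is no regular record, it outputs the origin.

*Lemma 3:* We have $\mathsf P(\text{regular})\ge1/2$. The joint law of $O$, $\xi$, and the selected record is within $e^{-L}$ of $\mathsf P(\,\cdot\mid\text{regular})$ in total variation. The law of $X_g$ is within $2e^{-L}$ of $g$.

*Proof:* Appendix III.

The marks carry information about $g$, so a record suited to $g$ might be unsuitable for $g'$ even when its point is not. Marks also feed into higher marks, so the discrepancy can compound up the tree. The main estimate is that it grows by no more than a constant factor.

*Lemma 4:* Under $\mathsf P$, the probability that $g'(X)\ge e^{-L}g(X)$ and that the record is regular for $g$ but not admissible for $g'$ is at most $6e^{-L}$.

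*Proof:* Appendix IV.

*Theorem 1:* For all Gaussians $g,g'$ with covariances between $I$ and $\kappa I$, the law of $X_g$ is within $\eta$ of $g$ in total variation, and
$$\Pr\big[g'(X_g)\ge\eta\,g(X_g),\ X_g\notin\mathcal L(g')\big]\le\eta.$$
The list has expected size $(\Phi/\eta)^{O(1)}$. Encoding and listing take expected time $(n\Phi/\eta)^{O(1)}$.

*Proof:* By Lemmas 3 and 4, the probability is at most $e^{-L}+2\cdot6e^{-L}\le\eta$. The other claims follow from Lemmas 2 and 3, since $D=O(\log\log16\kappa)$. □

## IV. Likelihood Tables for Gauss Mixtures

To sample a mixture, we draw a component and encode it. To tabulate a mixture $Q$, we take the union of the lists of its components and store the value $Q(x)$ beside each point $x$. The stored value is that of the whole mixture, so overlap between components causes no error.

*Theorem 2:* For all $n,C,\kappa$ and $\epsilon\in(0,1/2)$, there are two algorithms that share only a seed. One maps a mixture $P$ to a point $X_P$. The other maps a mixture $Q$ to a finite set $T_Q$, together with the values of $Q$ on it. For every $P$ and $Q$:

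1) the law of $X_P$ is within $\epsilon$ of $P$ in total variation;

2) $\Pr[\,Q(X_P)\ge\epsilon P(X_P),\ X_P\notin T_Q\,]\le\epsilon$;

3) $|T_Q|\le(C\Phi/\epsilon)^{O(1)}$, and both algorithms run in time $(nC\Phi/\epsilon)^{O(1)}$.

The exponents are absolute constants.

*Proof:* Appendix V.

A query computes $X_P$ and $P(X_P)$ once for the entire database. For each class, one look-up then returns the exact likelihood, or indicates that the likelihood ratio is below $\epsilon$. Points can be keyed by short random fingerprints, so a look-up need not read $n$ coordinates.

For $\tau\ge1$, let $\mathrm{KL}_\tau(P\|Q)$ be the mean under $P$ of $\log(P/Q)$ clipped to $[-\tau,\tau]$.

*Corollary 1:* Let $\epsilon,\delta\in(0,1/2)$. Use $\lceil8\tau^2\epsilon^{-2}\log(2/\delta)\rceil$ independent seeds, with tables of accuracy $\epsilon e^{-\tau}/8$. One look-up per seed determines $\mathrm{KL}_\tau(P\|Q)$ to within $\epsilon$, with probability at least $1-\delta$. Moreover, for $0<\theta\le1$,
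$$|\mathrm{KL}(P\|Q)-\mathrm{KL}_\tau(P\|Q)|\le\theta^{-1}e^{-\theta\tau}\int P^{1+\theta}Q^{-\theta}.\tag{7}$$

*Proof:* Appendix V.

Some form of clipping is unavoidable. Take $Q=N(\nu,I)$ with $\nu\in\{0,1\}^n$, and $P=N((n+3)e_i,I)$. The value of $\mathrm{KL}(P\|Q)$ to within $1$ reveals $\nu_i$. By the one-way communication bound for the index problem [14], a summary of $Q$ that answers each such query with probability $2/3$ needs $\Omega(n)$ bits.

## V. Sublinear Retrieval

Corollary 1 reduces the cost per class. We now avoid visiting most classes. For histograms, the Chosen Path method [6] finds classes with intersection at least $s_1$, among classes with intersection at most $s_2$, in time about $M^{\log s_1/\log s_2}$. Applying it directly to the tables would put their size into the exponent.

We instead make the index depend on the data, in the spirit of [2]. Where a class is not much denser than the database average, samples from that average serve as common bins. Where it is much denser, one table look-up eliminates nearly all other classes, and this pays for the size of the table.

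*Theorem 3:* Fix $0<s_2<s_1<1$, $\beta\ge1$, and $\delta>0$, and put
$$\rho_q=\frac{\log(1/s_1)}{\log(1/s_2)},\qquad\rho_u=\frac{\log(\beta/s_1)}{\log(1/s_2)}.$$
Any mixtures $Q_1,\dots,Q_M$ can be indexed in expected time and space
$$M^{1+\rho_u+\delta}(nC\Phi)^{O(1)}.$$
For any query mixture $P$, with probability at least $1-1/M$, the index returns a list containing every $i$ with $\mathrm{HI}_\beta(P,Q_i)\ge s_1$. The expected query time is
$$(1+t)\,M^{\rho_q+\delta}(nC\Phi)^{O(1)},$$
where $t$ is the number of classes with $\mathrm{HI}_\beta(P,Q_i)>s_2$. The implied constants depend only on $s_1,s_2,\beta,\delta$.

*Proof:* Appendix VI.

For $\beta=1$, these are the exponents of [6], up to $\delta$. They do not depend on $n$ or $C$. Applying the theorem to blocks of samples gives the corresponding result for the KL divergence, with no clipping.

*Corollary 2:* Fix $0<r_1<r_2$, $\alpha\in(0,1)$, and $\delta>0$. There is an index with expected construction time and space
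$$M^{1+\frac{r_1}{(1-\alpha)(r_2-r_1)}+\delta}(nC\Phi)^{O(1)}$$
that, with probability at least $1-1/M$, returns a list containing every class with $\mathrm{KL}(P\|Q_i)\le r_1$. The expected query time is $(1+t)M^\delta(nC\Phi)^{O(1)}$, where $t$ is the number of classes with $D_\alpha(P\|Q_i)<r_2$. The implied constants depend only on $r_1,r_2,\alpha,\delta$.

*Proof:* Appendix VII.

Whenever some class is within $r_1$ of the query, the list therefore contains the exact KL nearest neighbor with high probability. This is the class that maximum-likelihood retrieval selects for large queries.

## VI. Conclusion

The ALA obtains efficiency by assuming that mixture components are well separated. We have shown that, after polynomial preprocessing, no such assumption is needed. GMs support the two operations that make histograms attractive for retrieval: likelihood evaluation by look-up, and sublinear search.

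The main open question is quantitative. The unstructured Poisson construction has tables of expected size $\epsilon^{-1}\log(1/\epsilon)$, while ours are a large power of $C\Phi/\epsilon$. We do not know whether the smaller size is attainable in polynomial time, or whether $\Phi$ can be replaced by a polynomial in $\log\kappa$.

## Appendix I: Proof of Lemma 1

The noise added to $X$ does not depend on the model, so the likelihood ratio of the whole chain is $g'(X)/g(X)$. Let $\beta_s$ be the Bhattacharyya coefficient of $N(\nu_s,\Gamma_s)$ and $N(\nu'_s,\Gamma'_s)$. Successive conditioning gives
$$E\Big[\sqrt{g'(X)/g(X)}\ \prod_s\beta_s^{-1}\Big]=1.$$
By Markov's inequality, outside an event of probability $e^{-L}$, the condition $g'(X)\ge e^{-L}g(X)$ implies $-\sum_s\log\beta_s\le3L/2$.

With $\bar\Gamma_s=(\Gamma_s+\Gamma'_s)/2$,
$$-\log\beta_s=\tfrac18(\nu_s-\nu'_s)^T\bar\Gamma_s^{-1}(\nu_s-\nu'_s)+\tfrac12\log\frac{\det\bar\Gamma_s}{\sqrt{\det\Gamma_s\det\Gamma'_s}}.$$
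On matrices bounded by $4I$, the function $-\log\det$ is $1/16$-strongly convex in the Frobenius norm. The right side is therefore at least $\|\nu_s-\nu'_s\|^2/32+\|\Gamma_s-\Gamma'_s\|_F^2/256$. The bound $3L/2$ thus implies
$$\sum_s\|\nu_s-\nu'_s\|^2\le48L,\qquad\sum_s\|\Gamma_s-\Gamma'_s\|_F^2\le384L.$$
The second inequality is deterministic. If it fails, then $g'(X)\ge e^{-L}g(X)$ has probability at most $e^{-L}$ and we are done. Assume that it holds.

Let $F_s=(\Gamma_s-I)^{1/2}$ and $\Delta_s=F_s-F'_s$. Both roots lie between $I$ and $\sqrt3I$, so $\|\Delta_s\|\le1$. We have $F_s\Delta_s+\Delta_sF'_s=\Gamma_s-\Gamma'_s$. Taking the inner product with $\Delta_s$ gives $\|\Delta_s\|_F\le\|\Gamma_s-\Gamma'_s\|_F/2$.

Since $(1-u/2)^{-1/2}\le e^{u/2}$ on $[0,1]$,
$$E\exp\Big(\tfrac14\sum_s\|\Delta_s\xi_s\|^2\Big)\le\exp\Big(\tfrac12\sum_s\|\Delta_s\|_F^2\Big)\le e^{48L}.$$
Hence $\sum_s\|\Delta_s\xi_s\|^2\le196L$ except with probability $e^{-L}$. Finally, $m_s-m_s'=\nu_s-\nu_s'+\Delta_s\xi_s$, and $2(48+196)\le500$. □

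## Appendix II: Proof of Lemma 2

Grow the codebook as in its definition, discarding each partial record as soon as it violates a threshold of Definition 1. No admissible record is lost.

By (5), the expected number of surviving prefixes of each length is at most $e^{\Lambda_1}$. Given such a prefix, the expected number of survivors at a lower node of the next stage is at most $e^{\Lambda_0}$. Sibling subtrees within a stage are independent, so the expected number of pairs at each node of the stage is at most $e^{2\Lambda_0}$.

It remains to generate the required Poisson points. At a leaf, they satisfy $|\zeta_v|\le\sqrt{2\Lambda_0}$. They are read from the seed one unit interval at a time.

Marks are generated in increasing order of $e^z$, which is a unit-rate Poisson process on $\mathbb R_+$. At a lower node, (3) shows that survival requires $e^z\le e^{\Lambda_0+a_v^-}$. The sum of $e^{a_v^-}$ over the pairs has mean at most one. Thus at most $e^{\Lambda_0}$ marks are needed in expectation, plus one per pair.

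At the upper node $v_k$, survival requires $e^z\le e^{\Lambda_1+A}$. Here $A=A_{k-1}+a_{v_k}^-$ for a stage root, and $A=A_{k-1}$ otherwise. Summed over all candidates, $e^A$ again has mean at most one. Adding these costs over the nodes proves the lemma. □

## Appendix III: Proof of Lemma 3

Under $\mathsf P$, some lower residual is out of range with probability at most $4nSe^{-H}\le e^{-L}$. Some upper residual is out of range with probability at most $4Se^{-3D}\le1/4$. Hence $\pi=\mathsf P(\text{regular})\ge1/2$, and conditioning on $(O,\xi)$ does not change $\pi$.

Fix $(O,\xi)$ and one codebook. A sum of weights in $[0,w]$ over a Poisson process has variance at most $w$ times its mean. We use this fact at every node.

Given a prefix, let $G_v$ be the total weight of the regular subtree records at a node $v$ of the next stage. By (5), $EG_v\le1$. At a leaf, $EG_v^2\le1+1/(2n)$. At a lower node with children $l,r$, conditioning on the children and using (6) gives
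$$EG_v^2\le EG_l^2\,EG_r^2+\frac1{2n}.$$
By induction, $EG_v^2\le(1+1/(2n))^j$, where $j$ is the number of nodes in the subtree. A stage has fewer than $2n$ lower nodes, and regular weights at its root are at most one. So $EG_v^2\le e+1\le4$ at a stage root.

Let $G^{(k)}$ be the total weight of the regular prefixes of length $k$. Given these prefixes, their contributions to $G^{(k+1)}$ are independent. A prefix of weight $w\le1$ contributes a mean of at most $w$. The variance is at most $4w^2$ when the next node is a stage root, and at most $w$ otherwise. Therefore
$$E(G^{(k+1)})^2\le E(G^{(k)})^2+4,$$
and the final total has second moment at most $8S$.

Let $\bar G$ be the average final total over the $R$ codebooks. Its mean is $\pi$, so
$$E|1-\bar G/\pi|\le2\sqrt{8S/R}\le e^{-L}.$$
For a set $\mathcal A$ of records, let $\bar G_{\mathcal A}$ be the part of $\bar G$ that comes from $\mathcal A$. Then $E\bar G_{\mathcal A}/\pi=\mathsf P(\mathcal A\mid\text{regular},O,\xi)$. If $\bar G>0$, the encoder selects from $\mathcal A$ with probability $\bar G_{\mathcal A}/\bar G$, which differs from $\bar G_{\mathcal A}/\pi$ by at most $|1-\bar G/\pi|$. If $\bar G=0$, this last quantity equals one and covers the failure. This proves the second claim.

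Under $\mathsf P$, the point $X$ has law $g$ and depends only on $O$, $\xi$, and the leaf residuals. Conditioning the other residuals to be in range does not affect it. Conditioning the leaf residuals changes its law by at most $e^{-L}$. □

## Appendix IV: Proof of Lemma 4

We use the following tail bound. Suppose that a random vector $B\in\mathbb R^q$ and an event $\mathcal E$ satisfy $E[e^{\langle\theta,B\rangle}1_{\mathcal E}]\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. Averaging over $\theta\sim N(0,I/(2\sigma^2))$ gives $E[e^{\|B\|^2/(4\sigma^2)}1_{\mathcal E}]\le2^{q/2}$. Hence
$$\Pr[\mathcal E,\ \|B\|^2>\sigma^2(2q+4H)]\le e^{-H}.\tag{8}$$

*1) Martingale representation:* Put $\ell_v=a_v-a'_v$. At a non-leaf node, let $\ell_v^-$ be the sum of this quantity over its two children. Define $d_v=(O(m_s-m'_s))_i$ at leaf $i$ of stage $s$, and $d_v=-\ell_v^-/W_v$ elsewhere. In both cases $\zeta'_v=\zeta_v+d_v$. By (2) and (3),
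$$\ell_v=B_v+V_v/2,\qquad B_v=\sum_ud_u\zeta_u,\qquad V_v=\sum_ud_u^2,$$
with the sums taken over the subtree of $v$. Omitting $u=v$ defines $B_v^-$ and $V_v^-$, and then $\ell_v^-=B_v^-+V_v^-/2$.

Each $d_u$ is determined by $O$, $\xi$, and the residuals that precede $u$ in post-order. For any constants $\theta_u$, therefore,
$$E\exp\sum_u\big(\theta_ud_u\zeta_u-\theta_u^2d_u^2/2\big)=1.\tag{9}$$
For a sum within one stage, this also holds conditionally on $O$, $\xi$, and everything before that stage.

*2) Lower nodes:* Fix a stage, and write $r=r_s=\|m_s-m'_s\|$. If $r=0$, all $d_u$ in the stage vanish, so assume $r>0$. Put
$$f(j)=j+H\sqrt j,\qquad\sigma_j^2=8r^2f(j)/n.$$
The *size* of a node is its number of leaves. Let $v$ be a lower node of size $p$.

The vector $m_s-m'_s$ is independent of $O$, and a uniform unit vector $w$ satisfies $Ee^{\langle\theta,w\rangle}\le e^{\|\theta\|^2/(2n)}$. By (8), except with probability $e^{-H}$,
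$$\sum_{\text{leaves }u\text{ of }v}d_u^2\le\frac{r^2}{n}(2p+4H)\le\sigma_p^2/2.\tag{10}$$

For each $j=2,4,\dots,p$, consider the $p/j$ nodes $u$ of size $j$ in the subtree of $v$. Their subtrees are disjoint. Condition on $O$, $\xi$, and everything before the stage, and apply (9) and (8) to the vector $(B_u^-)$. Except with probability $e^{-H}$,
$$V_u^-\le\sigma_j^2\text{ for all these }u\quad\Longrightarrow\quad\sum_u(B_u^-)^2\le\sigma_j^2(2p/j+4H).\tag{11}$$
Over all stages, nodes, and sizes, (10) or (11) fails with probability at most $2nS(1+\log_2n)e^{-H}\le e^{-L}$.

Assume that none of them fails and that $r^2\le500L$. We prove $V_v\le\sigma_p^2$ by induction on $p$. For leaves this follows from (10). Whenever the hypothesis in (11) holds,
$$\sum_u(\ell_u^-)^2\le\sigma_j^2\Big(\frac{4p}j+8H+\frac p{2j}\,\sigma_j^2\Big).\tag{12}$$
Because $H\le\sqrt n$, we have $\sigma_j^2\le16r^2\sqrt{j/n}\le8000H\sqrt{j/n}$. Because $\log_2n\le H$ and $H^2\le\sqrt n$, sums over $j=2,4,\dots,p$ satisfy
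$$\sum_j\frac pjf(j)\le4Hp,\qquad\sum_jf(j)\le4f(p),\qquad\sum_j\frac pjf(j)\sqrt{j/n}\le5p.$$
The right sides of (12) therefore sum to at most $K_1H\sigma_p^2$, where $K_1$ is an absolute constant independent of $K$. After division by $W_u^2=K^2H$, this is at most $\sigma_p^2/2$.

The induction hypothesis makes (12) available for every $j<p$. Together with (10), this gives $V_v^-\le\sigma_p^2$. Then (12) is also available for $j=p$, which gives $V_v\le\sigma_p^2$. The induction is complete. In particular, at the root $v$ of stage $s$,
$$V_v^-\le2\sigma_{n/2}^2\le32r_s^2.\tag{13}$$

*3) Upper nodes:* Let $\Theta$ be the set of powers of two in $[1,2\sqrt{LS}]$. By (9), except with probability $4S|\Theta|e^{-3L}\le e^{-L}$,
$$|B_v^-|\le\theta V_v^-/2+3L/\theta\qquad\text{for all upper }v\text{ and all }\theta\in\Theta.\tag{14}$$
Assume (13) for all stages, (14), and $\sum_sr_s^2\le500L$. Let $q_v\ge1/S$ be the fraction of the stages that lie under $v$, and put $V^*=V_v^-+q_v$ and $K_2=50000$.

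Suppose that $V^*\le K_2L$. If $V^*\le L$, choose $\theta\in\Theta$ between $\sqrt{L/V^*}$ and $2\sqrt{L/V^*}$. Otherwise choose $\theta=1$. In both cases, (14) gives
$$|\ell_v^-|\le(4+\sqrt{K_2})\sqrt{LV^*}.$$
Since $W_v^2=K^2LD$ and $K$ is large, $d_v^2\le V^*/D$. That is,
$$V_v+q_v\le(1+1/D)(V_v^-+q_v).$$
Number the upper levels $h=1,\dots,D$ from the bottom. Induction on $h$ gives
$$V_v+q_v\le(1+1/D)^h\Big(32\sum_{s\text{ under }v}r_s^2+q_v\Big)\le e(16000L+1)\le K_2L.$$
The supposition $V^*\le K_2L$ holds at level one by (13), and at each later level by adding the first inequality for the two children. Hence the sum of $d_u^2$ over the whole tree is at most $K_2L$.

*4) Admissibility:* Apply (9) with coefficients equal to one on a subtree or on a prefix. Except with probability $2nSe^{-H}\le e^{-L}$, every lower node has $\ell_v\le V_v+H$. Except with probability $2Se^{-3L}\le e^{-L}$, every prefix has $A_k-A'_k\le\sum_ud_u^2+3L$.

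The exceptional events above, together with that of Lemma 1, have total probability at most $6e^{-L}$. Outside them, consider a regular record with $g'(X)\ge e^{-L}g(X)$. By (6), for all lower $v$ and all $k$,
$$a'_v\ge-4KH-K_2L-H\ge-\Lambda_0,$$
$$A'_k\ge-3K(L+D^4)-(K_2+3)L\ge-\Lambda_1.$$
The record is therefore admissible for $g'$. □

## Appendix V: Proofs of Theorem 2 and Corollary 1

Write $P=\sum_jp_jg_j$ and $Q=\sum_lq_lg'_l$, and apply Theorem 1 with $\eta=\epsilon^2/(8C)$. Draw $j$ with probability $p_j$, and put $X_P=X_{g_j}$ and $T_Q=\bigcup_l\mathcal L(g'_l)$. The law of $X_P$ is within $\eta$ of $P$.

The event $p_j<\epsilon/(4C)$ has probability at most $\epsilon/4$. Outside it, $Q(X_P)\ge\epsilon P(X_P)$ implies
$$\max_lg'_l(X_P)\ge\epsilon p_jg_j(X_P)\ge\eta g_j(X_P).$$
A union bound over $l$ shows that the probability in claim 2 is at most $\epsilon/4+C\eta$.

Stop either algorithm if its running time, or the table size, exceeds $8/\epsilon$ times the bound on its expectation. In that case return the origin or an empty table. By Markov's inequality, this adds at most $3\epsilon/8$ to each error. All three claims follow.

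For the corollary, put $\epsilon'=\epsilon e^{-\tau}/8$. For each seed, report the clipped log-likelihood ratio if $X_P\in T_Q$, and report $\tau$ otherwise. Since $\epsilon'\le e^{-\tau}$, the report differs from the true clipped ratio with probability at most $\epsilon'$. Its bias is thus at most $4\tau\epsilon'\le\epsilon/2$. By Hoeffding's inequality, the average report is within $\epsilon/2$ of its mean with probability at least $1-\delta$.

Finally, with $Z=\log(P/Q)$ and expectations under $P$,
$$\mathrm{KL}-\mathrm{KL}_\tau=E(Z-\tau)_+-E(-Z-\tau)_+.$$
The first term is at most $\theta^{-1}e^{-\theta\tau}Ee^{\theta Z}$. The second is at most $e^{-\tau}Ee^{-Z}=e^{-\tau}$. Since $Ee^{\theta Z}\ge1$, (7) follows. □

## Appendix VI: Proof of Theorem 3

*1) Construction:* Choose a small $\gamma\in(0,1/2)$, and set
$$\lambda=\frac{1+\gamma}{(1-\gamma)s_1},\qquad\epsilon=\frac{\gamma s_1}{6\beta},\qquad J=\Big\lceil\frac4{\gamma s_1}\Big\rceil.$$
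Let $Z\ge2$ bound the table size in Theorem 2 at accuracy $\epsilon$. Let $k$ be the least positive integer with $\gamma\lambda^k\ge JZ$, and put $N=s_2^{-k}$. Since $k=O(\log Z)$, any constant raised to the power $k$ is $(C\Phi)^{O(1)}$.

The index is a tree. Each node holds a nonempty set of classes and an integer depth. The root holds all classes and has depth zero. A node is terminal if its depth is at least $h=\lceil\log M/\log(1/s_2)\rceil$.

A nonterminal node with $m$ classes and average density $\bar Q$ creates two kinds of children, using fresh randomness. Empty children are omitted.

a) Draw a Poisson process of rate $\lambda$ on $\{(x,y):0<y\le\beta N\bar Q(x)\}$. It has $\lambda\beta N$ points on average, with $x\sim\bar Q$ and $y$ conditionally uniform. Each point defines a child, one unit deeper, that holds the classes with $y\le\beta Q_i(x)$. The query enters this child if $y\le P(x)$.

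b) For each of $J$ independent seeds, build the tables of all $m$ classes. Each tabulated point $x$ defines a child, $k$ units deeper. Among the classes whose tables contain $x$, this child holds the $\lfloor m/N\rfloor$ with the largest $Q_i(x)$, or all of them if there are fewer. For each seed, the query enters the child of $X_P$, if it exists.

The query returns the classes of all terminal nodes that it reaches.

*2) Correctness:* Let $\mathrm{HI}_\beta(P,Q_i)\ge s_1$, and put $p=\gamma/2$. We show, by induction from the terminal nodes, that a query entering a node that holds $i$ returns $i$ with probability at least $p$. Let $\mathcal H=\{x:Q_i(x)>N\bar Q(x)\}$.

Suppose first that $\int_{\mathcal H^c}\min(P,\beta Q_i)\ge(1-\gamma)s_1$. The number of children of the first kind that hold $i$ and are entered is then Poisson, with mean at least $1+\gamma$. Their subtrees use independent randomness, so the failure probability is at most $e^{-(1+\gamma)p}\le1-p$.

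Otherwise, $\int_{\mathcal H}\min(P,\beta Q_i)\ge\gamma s_1$. The set $\{Q_i<\epsilon P\}$ contributes at most $\beta\epsilon$ to this integral. By Theorem 2, each seed gives $X_P\in\mathcal H\cap T_{Q_i}$ with probability at least
$$\gamma s_1-\beta\epsilon-2\epsilon\ge\gamma s_1/2.$$
At a point of $\mathcal H$, fewer than $m/N$ classes have density at least that of class $i$, so the child holds $i$. The failure probability is at most $(1-p\gamma s_1/2)^J\le e^{-2p}\le1-p$.

Using $O(\log M)$ independent trees reduces the failure probability for each class to $M^{-2}$.

*3) Cost:* Put $\omega=(1+\gamma)\lambda$. By the choice of $k$,
$$\lambda\omega^{-1}+JZ\omega^{-k}\le1.\tag{15}$$
At depth $j$ of one tree, let $u_j$ be the expected number of nodes that hold a given class. Let $v_j$ be the expected number of nodes entered by the query, and $w_j$ the expected total size of these nodes. Then $u_0=v_0=1$ and $w_0=M$, and all three vanish at negative depths. For $j\ge1$,
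$$u_j\le\beta\lambda u_{j-1}+JZu_{j-k},\qquad v_j\le\lambda v_{j-1}+Jv_{j-k},$$
$$w_j\le\lambda s_2w_{j-1}+\lambda t\,v_{j-1}+Js_2^kw_{j-k}.$$
The last inequality holds because class $i$ lies, on average, in at most $\lambda\,\mathrm{HI}_\beta(P,Q_i)$ entered children of the first kind, while a child of the second kind has size at most $ms_2^k$.

Induction with (15) gives
$$u_j\le(\beta\omega)^j,\qquad v_j\le\omega^j,\qquad w_j\le M(\omega s_2)^j+jt\,\omega^j.$$
All depths are below $h+k$, and $Ms_2^j\le1$ at terminal depths.

Construction costs $(nC\Phi)^{O(1)}$ in expectation for each class at each node. A query costs as much for each node that it enters, plus the sizes of the terminal nodes reached. As $\gamma\to0$, we have $\omega\to1/s_1$. A sufficiently small $\gamma$ therefore gives the stated exponents, with factors of $\log M$ absorbed into $M^\delta$. □

## Appendix VII: Proof of Corollary 2

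Choose $r\in(r_1,r_2)$ and an integer $b\ge2/(r-r_1)$. The products $P^{\otimes b}$ and $Q_i^{\otimes b}$ are GMs in dimension $bn$, with at most $C^b$ components and the same $\kappa$. Put $\beta=e^{br}$.

Suppose that $\mathrm{KL}(P\|Q_i)\le r_1$. Under $P^{\otimes b}$, the negative part of the log-likelihood ratio has mean at most one, so its positive part has mean at most $br_1+1$. By Markov's inequality,
$$\mathrm{HI}_\beta(P^{\otimes b},Q_i^{\otimes b})\ge1-\frac{br_1+1}{br}\ge\frac{r-r_1}{2r}=:s_1.$$

Suppose instead that $D_\alpha(P\|Q_i)\ge r_2$. The inequality $\min(u,v)\le u^\alpha v^{1-\alpha}$ gives
$$\mathrm{HI}_\beta(P^{\otimes b},Q_i^{\otimes b})\le e^{-b(1-\alpha)(r_2-r)}=:s_2.$$

As $b\to\infty$, the exponents of Theorem 3 satisfy $\rho_q\to0$ and $\rho_u\to r/((1-\alpha)(r_2-r))$. Take $r$ close to $r_1$, then take $b$ to be a large constant, and apply that theorem with $\delta/2$. □
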